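\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\md}{\mathrm{md}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{The Tower Lower Bound for Modal Satisfiability by a Single Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Achilleos, Lampis and Mitsou proved that, unless P=NP, satisfiability in the
modal logic K cannot be decided for one-variable formulae $\phi$ of modality
depth $d$ in time $O(\tow(d-5))\cdot\poly(|\phi|)$, where $\tow$ is the tower
function. We give a short, self-contained proof. The reduction takes a
propositional formula and replaces its $i$-th variable by a modal formula that
reads the $i$-th bit of a number. These formulae are given by one recursion and
are verified in one fixed Kripke structure. Under the same assumption, the
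proof rules out any polynomial in $\tow(d)$ as the dependence on the depth.
\end{abstract}

\section{Introduction}

This paper is about the cost of deciding satisfiability in the basic modal
logic K when the input has few variables and shallow nesting of modalities. The
unrestricted problem is PSPACE-complete \cite{ladner}, and neither restriction
makes it easy on its own. Formulae of modality depth zero already include all
of propositional logic, and the problem stays PSPACE-complete with one variable
\cite{halpern} or with none \cite{cr}.

Halpern \cite{halpern} showed that the problem is solvable in linear time once
both quantities are fixed. Achilleos, Lampis and Mitsou \cite{alm} then studied
how the constant in this running time grows with the depth. Let $\tow(0)=0$ and
$\tow(h+1)=2^{\tow(h)}$. Their main lower bound \cite[Theorem~2]{alm} says
that, unless P=NP, one-variable formulae of depth $d$ cannot be handled in time
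$f(d)\cdot\poly(|\phi|)$ with $f(d)=O(\tow(d-5))$. Praveen \cite{praveen} later
reused their reduction to obtain lower bounds involving treewidth. We know of
no other published route to the theorem.

That reduction forces a model to contain a copy of the syntax of a CNF formula.
It has four layers of formulae, describing indices, literals, clauses and the
whole CNF. A fifth formula says that each clause has a true literal, and a
sixth says that all occurrences of a variable receive the same value. To prove
correctness, one must decode an assignment from an arbitrary model through
these layers, and also build a layered model from an
assignment.\footnote{Our comparisons and theorem numbers refer to the December
2009 arXiv text of \cite{alm}. The index formulae $v_i$ printed there also have
to be strengthened so that they exclude one another: as written, $v_3$ implies
$v_1$. Our proof does not use them.}

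\textit{\textbf{Our contribution}}
We show that the propositional formula need not be encoded at all. We leave its
connectives in place and substitute a modal formula $B^n_i$ for each of its $n$
variables $x_i$. The connectives then do the work of evaluation. Consistency is
automatic, since all the substituted copies of $B^n_i$ are evaluated in the
same state. Any model of the result yields a satisfying assignment, whatever
the $B^n_i$ may be, so we only have to understand these formulae in one
structure of our choice. We use a structure on the natural numbers, in which an
assignment is represented by the number that has it as its binary expansion.

The shorter proof also gives more. Theorem~\ref{thm:lower} replaces
$\tow(d-5)$ by any polynomial in $\tow(d)$, and Corollary~\ref{cor:zero} removes
the last variable at the price of one level of the tower. Both bounds assume
P$\neq$NP. The only outside result that the proofs use is the NP-completeness
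of propositional satisfiability \cite{cook}.

The ingredients have earlier sources. Simulating variables by logically
independent modal formulae is the technique of Halpern \cite{halpern} and of
Chagrov and Rybakov \cite{cr}. Kudinov and Rybakov \cite{kr} apply it directly
to propositional formulae, as we do, with substituted formulae whose depth
grows linearly in $n$. Describing a number recursively by the positions of its
nonzero bits goes back to Ackermann \cite{ackermann}. It also underlies the
index formulae of \cite{alm}, which follow the succinct encodings of Frick and
Grohe \cite{frick} (see also \cite{flum}). Conjunctions of negated and unnegated
diamonds are familiar from Fine's normal forms \cite{fine}. What we add is the
observation that the recursive description supplies $n$ short independent
formulae of depth about $\log^* n$, so that substitution alone proves the
theorem.

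\textit{\textbf{Notation}}
Modal formulae are built from variables and the constant $\top$ using
$\neg,\land,\lor,\Diamond,\Box$. A Kripke structure consists of a set of
states, an arbitrary successor relation on them, and a truth value for each
variable in each state. The Boolean connectives are evaluated within a state.
The formula $\Diamond\phi$ holds in a state if $\phi$ holds in some successor,
and $\Box\phi$ holds if $\phi$ holds in all successors. Satisfiability in K
means truth in some state of some structure. The size $|\phi|$ is the number of
nodes of the syntax tree of $\phi$. We write $\bit_j(m)$ for the coefficient of
$2^j$ in the binary expansion of $m$.

\section{Modal Depth}

In this section we define the formulae $B^n_i$, check that substituting them
preserves satisfiability, bound their depth and size, and deduce the lower
bound.

\begin{definition}
The modality depth $\md(\phi)$ is the largest number of modal operators on a
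path from the root to a leaf in the syntax tree of $\phi$.
\end{definition}

Let $\N$ be the Kripke structure with states $0,1,2,\ldots$ in which $r$ is a
successor of $m$ iff $\bit_r(m)=1$, and the variable $y$ is true in $m$ iff
$\bit_0(m)=1$.

To read bit $i$ of a state of $\N$, we ask whether the state has a successor
equal to $i$. We recognize that successor by reading its own bits, of which
there are exponentially fewer. Accordingly, we define $B^n_i$ for $0\le i<n$ by
recursion on $n$. Let $B^1_0\equiv y$. For $n\ge2$ put
$k=\lceil\log_2 n\rceil$, so that
\[
1\le k\le 2^{k-1}<n\le 2^k,
\]
and let
\begin{equation}\label{eq:def}
B^n_i\;\equiv\;\Diamond\bigwedge_{j=0}^{k-1}
\begin{cases}
\phantom{\neg}B^k_j & \text{if } \bit_j(i)=1,\\
\neg B^k_j & \text{if } \bit_j(i)=0.
\end{cases}
\end{equation}
For instance, $B^2_0\equiv\Diamond\neg y$, $B^2_1\equiv\Diamond y$ and
$B^4_2\equiv\Diamond(\neg\Diamond\neg y\land\Diamond y)$.

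Given a propositional formula $\phi$ whose variables are $x_0,\ldots,x_{n-1}$,
with $n\ge1$, the reduction outputs
\[
\phi^*\equiv\phi(B^n_0,\ldots,B^n_{n-1}),
\]
the result of replacing each $x_i$ by $B^n_i$. The only variable of $\phi^*$
is $y$.

\begin{lemma}\label{lem:bits}
If $0\le i<n$ and $0\le m<2^n$, then $B^n_i$ holds in the state $m$ of $\N$ iff
$\bit_i(m)=1$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$ this is the valuation of $y$. Let $n\ge2$
and let $r$ be a successor of $m$. Since $m<2^n$, we have $r<n\le2^k$. By the
inductive hypothesis for $k$, the conjunction in (\ref{eq:def}) holds in $r$
iff $r$ and $i$ have the same $k$ lowest bits. Both numbers are below $2^k$, so
this means $r=i$. Hence $B^n_i$ holds in $m$ iff $i$ is a successor of $m$,
that is, iff $\bit_i(m)=1$. \qed
\end{proof}

\begin{lemma}\label{lem:sat}
The propositional formula $\phi$ is satisfiable iff $\phi^*$ is satisfiable
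in K.
\end{lemma}

\begin{proof}
If $(a_0,\ldots,a_{n-1})\in\{0,1\}^n$ satisfies $\phi$, then $\phi^*$ holds in
the state $\sum_i a_i2^i$ of $\N$, by Lemma~\ref{lem:bits}. Conversely, if
$\phi^*$ holds in a state of any structure, then the truth values of
$B^n_0,\ldots,B^n_{n-1}$ in that state satisfy $\phi$. \qed
\end{proof}

\begin{lemma}\label{lem:small}
The formulae $B^n_0,\ldots,B^n_{n-1}$ have a common modality depth $d_n$, and
$\tow(d_n)<n$. Each of them has size $O(n)$ and can be written down in time
polynomial in $n$.
\end{lemma}

\begin{proof}
By definition $d_1=0$ and $d_n=d_k+1$ for $n\ge2$. We have $\tow(d_1)=0<1$, and
inductively $\tow(d_n)=2^{\tow(d_k)}\le2^{k-1}<n$.

Let $s_n=\max_i|B^n_i|$. Formula (\ref{eq:def}) adds at most $2k$ operators to
the $k$ formulae $B^k_j$, so $s_n\le 3k\,s_k$. Choose $n_0\ge1$ such that
$3\lceil\log_2n\rceil^2\le n$ for all $n>n_0$, and then $C$ such that
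$s_n\le Cn$ for all $n\le n_0$. For $n>n_0$, induction gives
$s_n\le3Ck^2\le Cn$. Unfolding the recursion therefore takes $O(n)$ calls, each
doing simple arithmetic on numbers at most $n$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $c\ge1$ be a constant. Unless P=NP, satisfiability in K of one-variable
formulae $\psi$ of modality depth $d$ cannot be decided in time
$f(d)\cdot\poly(|\psi|)$ with $f(d)=O(\tow(d)^c)$. In particular, this applies
to $f(d)=O(\tow(d-5))$.
\end{theorem}

\begin{proof}
Assume that such an algorithm exists. Given a propositional formula $\phi$ with
$n\ge1$ variables, rename them $x_0,\ldots,x_{n-1}$ and run the algorithm on
$\phi^*$. By Lemma~\ref{lem:sat}, this decides whether $\phi$ is satisfiable.
By Lemma~\ref{lem:small}, $\phi^*$ is computed in polynomial time, has size
$O(n|\phi|)$, and has depth $d_n$ with $\tow(d_n)<n$, so that $f(d_n)=O(n^c)$.
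Since $n\le|\phi|$, the total time is polynomial in $|\phi|$. Thus P=NP. \qed
\end{proof}

\begin{corollary}\label{cor:zero}
Let $c\ge1$ be a constant. Unless P=NP, satisfiability in K of variable-free
formulae $\psi$ of modality depth $d$ cannot be decided in time
$f(d)\cdot\poly(|\psi|)$ with $f(d)=O(\tow(d-1)^c)$.
\end{corollary}

\begin{proof}
Start the recursion with $B^1_0\equiv\Diamond\top$ in place of $y$. This formula
is false in the state $0$ of $\N$ and true in the state $1$, which is all that
the base case of Lemma~\ref{lem:bits} requires. So Lemmas~\ref{lem:bits}
and~\ref{lem:sat} still hold. The size of $\phi^*$ at most doubles and its
depth becomes $d=d_n+1$. Hence $\tow(d-1)<n$, and we conclude as in
Theorem~\ref{thm:lower}. \qed
\end{proof}

\section{Conclusions and Open Problems}

We have derived the tower lower bound of \cite{alm} from one fact: a single
additional diamond turns $k$ formulae whose truth values can be chosen freely
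into $2^k$ such formulae. Iterating this step simulates $n$ propositional
variables at a depth $d$ with $\tow(d)<n$.

A small gap remains in the height of the tower, and it is easiest to state for
variable-free formulae. For these, the algorithm in the proof of
\cite[Theorem~1]{alm} has a parameter dependence polynomial in $\tow(d+1)$,
while Corollary~\ref{cor:zero} excludes a dependence polynomial in $\tow(d-1)$
unless P=NP. We leave open whether P$\neq$NP alone also excludes a dependence
polynomial in $\tow(d)$ for this fragment.

\end{document}
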